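\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\mathbf{w}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Scalar Linear-Quadratic Mean Field Games with Nonlinear Targets: Restoration of uniqueness by a major player with bounded control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean field games with scalar states in which linear-quadratic (LQ) minor players track targets that depend nonlinearly on their mean and on the state of a major player. The targets increase with the major player's state. They are affine up to smooth bounded terms of arbitrary size, and the affine part is subject to a scalar Riccati condition. The major player has bounded costs, a compact control set and a smooth Hamiltonian. We prove that for every horizon and every positive intensity of the major player's noise, the master equations have a classical solution and the closed-loop equilibrium is unique. No Lasry--Lions or displacement monotonicity is assumed, and the major player's noise does not enter the dynamics of the minor players. With idiosyncratic noise and a linear growth restriction on strategies, the finite games have Nash equilibria, and all of them converge at an algebraic rate. The bound on the major player's control cannot be removed: without it, the master equations may blow up, for any given horizon and noise intensity.
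\end{abstract}

\section{Introduction}

Mean field games with a major player originate in the LQ model of Huang \cite{H10}. Three ways of solving that model are compared in \cite{H21}: the Nash certainty equivalence (NCE) approach, the master equations, and the limit of finite games, called asymptotic solvability \cite{MH20}. Under a linear ansatz for the mean field and a quadratic one for the value functions, all three lead to the same Riccati system. One motivation given in \cite{H21} is that mean field games often have several equilibria. This leads to the question studied here. If the minor players alone have several equilibria, can the presence of a major player make the three frameworks solvable, with one and the same solution, on every horizon?

For nonlinear models, the master equations with a major player are due to Lasry and Lions \cite{LL18}. Cardaliaguet, Cirant and Porretta derive them from finite games when a smooth solution exists \cite{CCP20}, and solve them for short horizons \cite{CCP23}; see also \cite{MZZ26}. For arbitrary horizons, Delarue and Mou \cite{DM25} prove existence and uniqueness under Lasry--Lions monotonicity, and Meynard \cite{M26} under a joint displacement monotonicity. Both works treat general multidimensional models, and both require the major player's noise to be sufficiently large. In these results the minor players already have a unique equilibrium by monotonicity, and the large noise controls the coupling with the major player.

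Without a major player, exogenous noise is known to restore uniqueness in some non-monotone games. Foguen Tchuendom \cite{T18} shows this for scalar LQ games that are nonlinear in the mean, by adding a common Brownian motion to the states of all players. The mean is then a nondegenerate diffusion. Frankel and Pauzner \cite{FP00} obtain uniqueness in a coordination game whose payoffs increase with an exogenous Brownian parameter, by a translation argument.

Neither argument applies to a major player. As in \cite{H10,H21}, the mean field solves an ordinary differential equation (ODE) driven by the major player's state, so the master equations have no diffusion in the direction in which shocks form. Moreover, the drift of the major player is chosen strategically. It is not translation invariant, and its regularity is part of the problem.

We take minor players of the type considered in \cite{T18}, without the common noise, and let their targets increase with the state of a major player whose control is bounded. Under assumptions (A1)--(A4) below, we prove the following for every $T>0$ and every noise intensity $\sigma_0>0$.
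\begin{itemize}
\item The master equations have a classical solution on $[0,T]$ (Theorem \ref{thm:main}).
\item It generates the only NCE solution, even when strategies may depend on the history and on additional public signals (Theorem \ref{thm:nce}).
\item With idiosyncratic noise and strategies of uniformly linear growth, the finite games have Nash equilibria, and all of them converge to this solution (Theorem \ref{thm:N}).
\end{itemize}
To our knowledge this is the first well-posedness theorem for a nonlinear major-minor game on arbitrary horizons that needs neither monotonicity in the mean field nor large noise. The class of models is narrower than in \cite{DM25,M26}. We also show that a major player with unconstrained control and quadratic control cost can make the master equations blow up, although all the other assumptions hold (Theorem \ref{thm:blow}). So a strategic major player does not always act as a common noise would.

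The analytical core is a Burgers equation with viscosity only in the transverse variable, coupled to a Hamilton--Jacobi--Bellman (HJB) equation. The uncoupled Burgers equation forms singularities in general \cite{CGM18}, while its classical solutions are smooth where the transverse derivative does not vanish \cite{CPP01}. We prove global estimates for solutions that increase in the transverse variable. The first three of these use only the supremum norm of the major player's drift. They rest on the doubling of variables \cite{IL90}, on a device of \cite{KNV07} for excluding contact on the diagonal, and on the combination of reflection and synchronous couplings used for kinetic diffusions in \cite{BCK95,EGZ19}.

The paper is organized as follows. Section \ref{sec:mod} describes the model. Section \ref{sec:me} solves the master equations. Section \ref{sec:nce} proves uniqueness of the NCE solution, and Section \ref{sec:N} treats the finite games. Section \ref{sec:blow} gives the blow-up example, and Section \ref{sec:con} concludes. Local existence is proved in Appendix A.

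{\it Notation:} $C_b^\infty$ is the class of smooth functions that are bounded together with all their derivatives. We write $\|\cdot\|$ for the supremum norm and $\nabla$ for the gradient in $(x,z)$, where $x$ is the major player's state and $z$ is the mean of the minor players' states. A variable used as a subscript denotes a partial derivative. Constants $C,c>0$ may change from line to line.

\section{The Mean Field Game with a Major Player}\label{sec:mod}

The major player $\mathcal A_0$ and the minor players $\mathcal A_i$, $1\le i\le N$, have real states satisfying
\begin{align}
dX_0&=\big[F_0(X_0,X^{(N)})+u_0\big]dt+\sigma_0\,dW_0, \label{X0}\\
dX_i&=\big[AX_i+u_i+F(X^{(N)})\big]dt+\sigma\,dW_i, \label{Xi}
\end{align}
where $X^{(N)}=\frac1N\sum_{i=1}^NX_i$ and the $W_j$ are independent Brownian motions. The control $u_0$ takes values in an interval $U$, and $u_i$ in $\R$. The costs are
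\begin{align}
J_0&=E\int_0^T\big[f_0(X_0,X^{(N)})+\ell(u_0)\big]dt+Eg_0\big(X_0(T),X^{(N)}(T)\big), \label{J0}\\
J_i&=\tfrac12E\int_0^T\big[Q|X_i-\Gamma(X_0,X^{(N)})|^2+u_i^2\big]dt\notag\\
&\quad+\tfrac12EQ_f\big|X_i(T)-\Gamma_f\big(X_0(T),X^{(N)}(T)\big)\big|^2. \label{Ji}
\end{align}
Put $\nu=\sigma_0^2/2$ and $H(p)=\min_{u\in U}[up+\ell(u)]$. We make the following assumptions.

\medskip
({\bf A1}) $\sigma_0>0$ and $\sigma,Q,Q_f\ge0$. For some constants $F_1,\Gamma_1,\Gamma_2,\Gamma_{1f},\Gamma_{2f}$, the following functions are in $C_b^\infty$:
\[
F_0,\quad f_0,\quad g_0,\quad F(z)-F_1z,\quad \Gamma(x,z)-\Gamma_1x-\Gamma_2z,\quad \Gamma_f(x,z)-\Gamma_{1f}x-\Gamma_{2f}z .
\]

({\bf A2}) The scalar Riccati equation
\[
\dot\Lambda+(2A+F_1)\Lambda-\Lambda^2+Q(1-\Gamma_2)=0,\qquad \Lambda(T)=Q_f(1-\Gamma_{2f}),
\]
has a solution on $[0,T]$.

({\bf A3}) $\partial_x\Gamma\ge0$, $\partial_x\Gamma_f\ge0$, and $\inf Q\,\partial_x\Gamma+\inf Q_f\,\partial_x\Gamma_f>0$.

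({\bf A4}) $U$ is compact, $\ell$ is continuous and strictly convex on $U$, and $H'\in C_b^\infty$.
\medskip

The unique minimizer in the definition of $H(p)$ is $H'(p)$.

\begin{remark}\label{rem:ass}
Assumption (A2) involves only the slopes at infinity. It holds for every $T$ if $\Gamma_2\le1$ and $\Gamma_{2f}\le1$, in particular if the dependence on $z$ is bounded. The derivatives $\partial_z\Gamma$ and $\partial_z\Gamma_f$ may have either sign and any size. For any $\bar u>0$, (A4) holds with $U=[-\bar u,\bar u]$ and $\ell(u)=\bar u^2-\bar u\sqrt{\bar u^2-u^2}$, for which $H(p)=\bar u^2-\bar u\sqrt{\bar u^2+p^2}$. This cost tends to $u^2/2$ as $\bar u\to\infty$. In contrast to \cite{H21}, the major player has bounded costs and influences the minor players only through their targets.
\end{remark}

\subsection{The limiting two-player model}

We formulate the two control problems of the NCE approach without any ansatz for the mean field. As in \cite{DM25}, we use a weak formulation. Fix $x_0\in\R$ and an initial distribution for the minor players with mean $z_0$ and finite variance. Let $(\Omega,\cF,\{\cF_t\},P)$ satisfy the usual conditions and carry an $\{\cF_t\}$-Brownian motion $B$. The filtration represents public information and may be larger than that of $B$. Set $\bar X_0=x_0+\sigma_0B$, and let $\bar Z$ be a continuous adapted process. For a progressively measurable $U$-valued $u$, let $P^u$ be the Girsanov measure under which
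\[
d\bar X_0=[F_0(\bar X_0,\bar Z)+u]dt+\sigma_0\,dW_0
\]
with a Brownian motion $W_0$.

Problem (P1): Minimize over $u$ the cost $\bar J_0(u)$ obtained from \eqref{J0} by using $E^u$ and $(\bar X_0,\bar Z)$ in place of $E$ and $(X_0,X^{(N)})$.

Problem (P2): Let $u_0$ be given. Let a second space $(\Omega',P')$ carry the initial state of a minor player and an independent Brownian motion $W_i$. Under $P^{u_0}\otimes P'$, minimize \eqref{Ji} subject to \eqref{Xi}, with $(\bar X_0,\bar Z)$ in place of $(X_0,X^{(N)})$. The controls are square integrable and progressively measurable for the product filtration.

In (P1) the process $\bar Z$ is fixed as a function of the public history, which includes the path of $\bar X_0$. Hence the mean field reacts to a deviation of the major player, as it does in \cite{H10,H21}.

\begin{definition}\label{def:nce}
A pair $(u_0,\bar Z)$ with $E^{u_0}\sup_t|\bar Z(t)|^2<\infty$ is an NCE solution if $u_0$ solves {\rm(P1)} and the optimal state $\bar X_i$ of {\rm(P2)} satisfies the consistency condition $\bar Z(t)=\int_{\Omega'}\bar X_i(t)\,dP'$ for all $t$.
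\end{definition}

\begin{remark}\label{rem:ex}
Let $A=F=Q=0$, $Q_f=1$, $\Gamma=0$, $\Gamma_f=\Gamma_{1f}x+2\tanh z$, $x_0=z_0=0$ and $T>1$. Let $F_0=f_0=g_0=0$, and take $\ell$ as in Remark \ref{rem:ass}. If $\sigma_0=0$ or $\Gamma_{1f}=0$, each of the three roots of $\zeta=\frac{2T}{1+T}\tanh\zeta$ gives an equilibrium with $\bar Z(t)=\zeta t/T$. Theorem \ref{thm:nce} shows that there is exactly one as soon as $\sigma_0>0$ and $\Gamma_{1f}>0$, and that this stays true for all $F_0,f_0,g_0\in C_b^\infty$.
\end{remark}

\section{The Master Equations and Their Global Solvability}\label{sec:me}

Let $V$ be the value function of the major player and $V_1$ that of a minor player in state $x_1$. For functions that depend on the distribution $\mu$ of the minor players through its mean $z$, the master equations \cite{LL18,CCP20,H21} read
\begin{align}
&V_t+\nu V_{xx}+F_0V_x+H(V_x)+vV_z+f_0=0, \label{ME0}\\
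&\cL V_1+\tfrac{\sigma^2}{2}\partial_{x_1}^2V_1+(Ax_1+F)\partial_{x_1}V_1-\tfrac12|\partial_{x_1}V_1|^2+\tfrac12Q|x_1-\Gamma|^2=0, \label{ME1}
\end{align}
with $V(T)=g_0$ and $V_1(T)=\frac12Q_f|x_1-\Gamma_f|^2$. Here
\[
\cL=\partial_t+\nu\partial_x^2+b\,\partial_x+v\,\partial_z,\qquad b=F_0+H'(V_x),\qquad v=Az+F-\int\partial_{x_1}V_1\,\mu(dx_1).
\]

\subsection{Reduction and main theorem}

Let $\Pi\ge0$ solve $\dot\Pi+2A\Pi-\Pi^2+Q=0$ with $\Pi(T)=Q_f$. We look for
\begin{equation}\label{V1}
V_1=\tfrac12\Pi x_1^2+\mathbf s\,x_1+\mathbf r(t,x,z),\qquad \mathbf s=(\Lambda-\Pi)z-\theta(t,x,z).
\end{equation}
Denote
\begin{gather*}
\bar A=A-\Lambda,\qquad \beta(t,z)=\bar Az+F(z),\\
h=Q(\Gamma-\Gamma_2z)-\Lambda(F-F_1z),\qquad g=Q_f(\Gamma_f-\Gamma_{2f}z).
\end{gather*}
Then $v=\beta+\theta$. Comparing powers of $x_1$ and using (A2), we find that \eqref{ME0}--\eqref{ME1} hold if
\begin{equation}\label{sys}
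\begin{cases}
\cL\theta+\bar A\theta+h=0, & \theta(T)=g,\\
\cL V+f_0+\ell(H'(V_x))=0, & V(T)=g_0,
\end{cases}
\end{equation}
and
\begin{equation}\label{r}
\cL\mathbf r+\tfrac12\sigma^2\Pi+F\mathbf s-\tfrac12\mathbf s^2+\tfrac12Q\Gamma^2=0,\qquad \mathbf r(T)=\tfrac12Q_f\Gamma_f^2 .
\end{equation}
The system \eqref{sys} is closed. Let $k(t)$ solve $\dot k+\bar Ak+Q\Gamma_1=0$ with $k(T)=Q_f\Gamma_{1f}$.

\begin{definition}
A classical solution $(\theta,V)$ of \eqref{sys} on $[t_0,T]\times\R^2$ is regular if $\theta-kx$, $V$ and all their derivatives in $(x,z)$ are continuous and bounded there.
\end{definition}

\begin{theorem}\label{thm:main}
Under {\rm(A1)--(A4)}, the system \eqref{sys} has a unique regular solution on $[0,T]$. Through \eqref{V1} and \eqref{r} it determines a classical solution $(V,V_1)$ of the master equations. The function $V_1$ has at most quadratic growth, and its first and second derivatives in $(x_1,x,z)$ have at most linear growth.
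\end{theorem}

The rest of this section proves existence. Uniqueness is proved in Section \ref{sec:nce}. We start from a local result.

\begin{lemma}\label{lem:loc}
Assume {\rm(A1)} and {\rm(A2)}, and let $H$ be smooth. Let terminal values for $(\theta-kx,V)$ be given in $C_b^\infty$ at a time $t_1\in(0,T]$. Then the equations in \eqref{sys} have a regular solution on $[(t_1-\delta)^+,t_1]$, where $\delta>0$ depends only on the model and on a bound for the $C^1$ norm of these values.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

For any regular solution, $\cL\theta_x+(b_x+\theta_z+\bar A)\theta_x=-h_x$, and the coefficient in parentheses is bounded. The Feynman--Kac formula gives
\begin{equation}\label{pos}
\theta_x(t,\cdot)\ge c_*\big[\inf g_x+(T-t)\inf h_x\big].
\end{equation}
Here and below, the starred constants $c_*,C_*>0$ may depend on the solution. By (A3), the right side of \eqref{pos} is positive for $t<T$, and so is $k(t)$.

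Use Lemma \ref{lem:loc} to fix a regular solution on some interval $[T_1,T]$ with $0<T_1<T$. Consider any regular extension of it to $[t_0,T]$ with $t_0<T_1$. \emph{For the rest of this section, $t\in[t_0,T_1]$, and $C,c,L,c_0,c_1,K_1,\alpha$ depend only on the model and on $(\theta,V)(T_1)$.} In particular they do not depend on $t_0$. By (A4) we can choose $L\ge1$ and $c_0>0$ with
\[
|b|,\ |\bar A|,\ |\beta_z|,\ |\nabla h|,\ |\nabla\theta(T_1)|\le L,\qquad \theta_x(T_1)\ge c_0,\qquad k\ge c_0 .
\]
Both $(\cL+\bar A)(\theta-kx)=Q\Gamma_1x-h-kb$ and $\cL V$ are bounded by $C$. Hence
\begin{equation}\label{sup}
\|\theta-kx\|+\|\cL(\theta-kx)\|+\|V\|+\|\cL V\|\le C.
\end{equation}

We compare two points $(x,z)$ and $(x',z')$ at the same time. A prime on $b$, $v$ or $w$ means evaluation at the second point. Set
\begin{gather*}
\xi=x-x',\qquad y=z-z',\qquad D=\theta(t,x,z)-\theta(t,x',z'),\\
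\cV=\partial_t+b\,\partial_x+b'\partial_{x'}+v\,\partial_z+v'\partial_{z'},\qquad \cG_\pm=\cV+\nu(\partial_x\pm\partial_{x'})^2 .
\end{gather*}
The operators $\cG_+$ and $\cG_-$ generate the synchronous and the reflection coupling. For any function $w(t,x,z)$ we have $\cG_\pm(w-w')=\cL w-(\cL w)'$. For a function $\phi(t,\xi,y)$ we have $\cG_+\phi=\cV\phi$ and $\cG_-\phi=\cV\phi+4\nu\phi_{\xi\xi}$. Also
\begin{equation}\label{flow}
|\cV\xi|\le2L,\qquad |\cV y-D|\le L|y| .
\end{equation}
The weight $\psi=1+x^2+z^2+x'^2+z'^2$ satisfies $|\cG_\pm\psi|\le C\psi$.

\subsection{The level curves of $\theta$}

The first estimate says that a change $y$ in the mean is outweighed by a change of order $\sqrt{|y|}$ in the major player's state.

\begin{lemma}\label{lem:level}
There are $c_1,K_1>0$ such that $D\ge c_1\xi$ whenever $\xi\ge K_1\sqrt{|y|}$.
\end{lemma}

\begin{proof}
\emph{Step 1: A barrier on a cusp.} Put $K=\sqrt{200L}$, $K'=10K+K/\nu$ and $r=(4K')^{-2}$. For $\xi>0$ and $Y\in\R$ define
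\[
s=r\tanh(\xi/r),\qquad S=(Y^2+s^6)^{1/4},\qquad \Phi=s+K's^{3/2}-KS,
\]
and let
\[
\cD=\{(\xi,Y):\ \xi>0,\ -\tfrac14s^2\le K^2Y\le\tfrac94s^2\}.
\]
The two \emph{walls} of $\cD$ are given by $K\sqrt{|Y|}=\eta s$, with $\eta=\frac12$ for $Y<0$ and $\eta=\frac32$ for $Y>0$. Note that $K'\sqrt s\le\frac14$, and that $|Y|\le s^2\le\min(1,\xi)$ on $\cD$. Direct computation gives
\begin{gather*}
\max(\sqrt{|Y|},s^{3/2})\le S\le\sqrt{|Y|}+s^{3/2},\qquad S_Y=\frac{Y}{2S^3},\\
0\le S_s\le\tfrac32s^{1/2},\qquad S_{ss}\le\tfrac{15}2s^{-1/2},\qquad S-YS_Y\le\tfrac12\sqrt{|Y|}+s^{3/2}.
\end{gather*}
Therefore, on $\cD$,
\begin{equation}\label{Phi}
\begin{gathered}
|\Phi|\le2s,\qquad |\Phi_s|\le2,\qquad |Y\Phi_Y|\le1,\qquad \Phi-Y\Phi_Y\ge s/4,\\
|\Phi\Phi_Y|\le Ks^{-1/2},\qquad 4\nu\Phi_{ss}\ge3Ks^{-1/2}.
\end{gathered}
\end{equation}
We have $\Phi\ge s/2$ where $K\sqrt{|Y|}\le s/2$, and $\Phi\le-s/4$ on the wall with $Y>0$. On both walls $s^{3/2}\le\sqrt{|Y|}/20$, which gives $|\Phi_Y|\ge K^2/(4s)$. Since $\Phi_Y$ has the sign of $-Y$, it follows that
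\begin{equation}\label{wall}
Y\Phi<0,\qquad |\Phi|\ge s/4,\qquad \Phi\Phi_Y\ge K^2/16\ge8L+1\qquad\text{on the walls.}
\end{equation}
Since $s_\xi=1-s^2/r^2$ and $|s_{\xi\xi}|\le2/r$, \eqref{Phi} gives
\[
\Phi\Phi_Y+4\nu\Phi_{\xi\xi}\ge(3s_\xi^2-1)Ks^{-1/2}-16\nu/r .
\]
The right side tends to $+\infty$ as $s\to0$ and is bounded below. We can thus fix $\lambda\ge L$ such that
\begin{equation}\label{int}
\lambda s/4+\Phi\Phi_Y+4\nu\Phi_{\xi\xi}\ge8L+1\qquad\text{on }\cD .
\end{equation}

\emph{Step 2: A continuity argument.} Let $\bar a=c_0/(2L+4)$. For $a_0\in(0,\bar a]$ put
\[
a(t)=a_0e^{-\lambda(T_1-t)},\qquad Y=y/a(t),\qquad \Psi=D-a(t)\Phi(\xi,Y).
\]
Let $\mathcal I$ be the set of $a_0$ for which $\Psi\ge0$ at all $t\in[t_0,T_1]$ and all pairs of points with $(\xi,Y)\in\cD$. By \eqref{pos}, $\Psi\ge(c_*-C_*a_0)\xi$, so $\mathcal I$ contains all small $a_0$. In the variables $(t,x',z',\xi,Y)$ the domain does not depend on $a_0$, and $|\partial\Psi/\partial a_0|\le C_*s$. So $\mathcal I$ is closed in $(0,\bar a]$. It is also open, once we show that
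\begin{equation}\label{strict}
\inf\Psi/s>0\qquad\text{for every }a_0\in\mathcal I .
\end{equation}

Fix $a_0\in\mathcal I$. We first treat the tip of the cusp, following the idea of \cite{KNV07}. For $Y=0$ and small $\xi$, the inequality $\Psi\ge0$ gives
\[
\theta_x(t,x',z')\,\xi+C_*\xi^2\ge a(t)\big[s+(K'-K)s^{3/2}\big]\ge a(t)(\xi+\xi^{3/2}).
\]
One sufficiently small value of $\xi$ yields $\theta_x\ge a(t)+2\delta$ everywhere, for some $\delta>0$. Consequently there is $\xi_0>0$ such that
\[
\Psi\ge2\delta\xi-C_*\xi^{3/2}\ge\delta\xi\qquad\text{for }(\xi,Y)\in\cD,\ \xi\le\xi_0 .
\]
At $t=T_1$ we have $\Psi\ge c_0\xi-\bar a(L+2)\xi=c_0\xi/2$. It remains to prove that $\inf\Psi>0$ on the closed set where $\xi\ge\xi_0$ and $(\xi,Y)\in\cD$.

\emph{Step 3: No contact away from the tip.} Suppose this infimum is $0$, and take a minimum point of $\Psi+\eps\psi$ on that set. As $\eps\to0$, both $\Psi$ and $\eps\psi$ tend to $0$ at this point. So for small $\eps$ the point satisfies $t<T_1$ and $\xi>\xi_0$, and $D/a=\Phi+o(1)$. By \eqref{flow},
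\begin{equation}\label{VY}
|\cV Y+\lambda Y-\Phi|\le L|Y|+o(1).
\end{equation}
Since $h_x\ge0$ and $\xi>0$, we have $\cG_\pm D\le L|D|+L|y|\le a(3L+o(1))$. The derivative $\Phi_Y$ is bounded for $\xi\ge\xi_0$, so \eqref{flow}, \eqref{Phi} and \eqref{VY} give
\[
a^{-1}\cV(a\Phi)\ge\lambda(\Phi-Y\Phi_Y)+\Phi\Phi_Y-5L+o(1).
\]
Hence, at the minimum point,
\begin{align}
a^{-1}\cG_+(\Psi+\eps\psi)&\le8L-\lambda s/4-\Phi\Phi_Y+o(1),\label{Gp}\\
a^{-1}\cG_-(\Psi+\eps\psi)&\le8L-\lambda s/4-\Phi\Phi_Y-4\nu\Phi_{\xi\xi}+o(1).\label{Gm}
\end{align}
If the point is not on a wall, minimality gives $\cG_-(\Psi+\eps\psi)\ge0$. This contradicts \eqref{int} and \eqref{Gm}.

If the point is on a wall, then \eqref{wall}, \eqref{VY} and $\lambda\ge L$ give
\[
\cV\big(K\sqrt{|Y|}-\eta s\big)\le-\frac{K^2|\Phi|}{2\eta s}+3L+o(1)\le-\frac{K^2}{12}+3L+o(1)<0 .
\]
So the forward flow of $\cV$ enters the domain. The domain is also invariant under translations along $\partial_x+\partial_{x'}$. Minimality therefore gives $\cG_+(\Psi+\eps\psi)\ge0$, which contradicts \eqref{wall} and \eqref{Gp}. This proves \eqref{strict}, and so $\bar a\in\mathcal I$.

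With $a_0=\bar a$ we conclude that $D\ge as/2$ whenever $K\sqrt{|y|/a}\le s/2$. The numbers $\bar a,\lambda,K,r$ do not depend on $t_0$. This proves the lemma for $\xi$ in any fixed bounded interval, since $s\ge c\xi$ there. For large $\xi$, \eqref{sup} gives $D\ge c_0\xi-C\ge c_0\xi/2$.
\end{proof}

\subsection{H\"older continuity}

The exponent $1/2$ in Lemma \ref{lem:level} matches the scaling of a shock. In time $\rho^2$, a velocity difference of order one separates two means by order $\rho^2$. By the lemma, a displacement of order $\rho$ in $x$ compensates for this, and the noise produces such a displacement with a probability that does not depend on $\rho$.

\begin{lemma}\label{lem:holder}
There is $\alpha\in(0,1)$ such that $|D|\le C(|\xi|+\sqrt{|y|})^\alpha$ for $|\xi|,|y|\le1$.
\end{lemma}

\begin{proof}
Let $\omega(\rho)=\sup_{t,x,z}[\theta(t,x+\rho,z)-\theta(t,x,z)]$ for $\rho\ge0$, and $\omega(\rho)=0$ for $\rho<0$. On $[0,\infty)$ this function is nondecreasing and subadditive, and $\omega(\rho)\le C(1+\rho)$ by \eqref{sup}. Lemma \ref{lem:level} gives $\theta(t,x,z)\le\theta(t,x+K_1\sqrt{|y|},z')$, and so
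\begin{equation}\label{Dom}
D\le\omega\big(\xi+K_1\sqrt{|y|}\big).
\end{equation}

Let $0<\rho\le1$. Start the diffusion generated by $\cG_-$ at time $t$ from $(x+\rho,z)$ and $(x,z)$, so that the two copies are driven by $W$ and $-W$. Run it until $t'=\min(t+\rho^2,T_1)$. Set $\hat W(\tau)=\rho^{-1}[W(t+\rho^2\tau)-W(t)]$ and $W^*=\max_{[0,1]}|\hat W|$. By \eqref{sup} and \eqref{flow}, on $[t,t']$,
\[
|\xi|\le C\rho(1+W^*),\qquad |D|+|\cG_-D|\le C(1+W^*),\qquad |y|\le C\rho^2(1+W^*).
\]
It\^o's formula gives $D(t)\le ED(t')+C\rho^2$. If $t'=T_1$, then $ED(t')\le C\rho$ because $|\nabla\theta(T_1)|\le L$. Otherwise, at time $t'$,
\[
\xi+K_1\sqrt{|y|}\le\rho\zeta,\qquad \zeta=2\sigma_0\hat W(1)+C\sqrt{1+W^*}.
\]
The law of $\zeta$ does not depend on $\rho$. Moreover $p_0=P(\zeta\le0)>0$, since $\zeta\le0$ on the event $\{\hat W(1)\le-n,\ W^*\le n+1\}$ for large $n$. Choose $R\ge2$ with $E\zeta^+\le Rp_0/2$. By \eqref{Dom} and subadditivity,
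\[
ED(t')\le E\big[1_{\{\zeta>0\}}(1+\zeta/R)\big]\,\omega(R\rho)\le(1-p_0/2)\,\omega(R\rho).
\]
Thus $\omega(\rho)\le(1-p_0/2)\omega(R\rho)+C\rho$ for $\rho\le1$. Take $\alpha\in(0,1)$ with $(1-p_0/2)R^\alpha<1$. Iteration gives $\omega(\rho)\le C\rho^\alpha$ on bounded intervals. The lemma follows from \eqref{Dom} and the same inequality with the two points exchanged.
\end{proof}

\subsection{A linear estimate}

The last two lemmas are enough to make $\cL$ regularizing in both variables. Write
\[
[w]=\sup_{t,\,x,\,z\ne z'}\frac{|w(t,x,z)-w(t,x,z')|}{\sqrt{|z-z'|}} .
\]

\begin{lemma}\label{lem:lin}
For every $\eps>0$ there is $C_\eps$, independent of $t_0$, such that
\[
\|w_x\|+[w]\le\eps\|\cL w\|+C_\eps\big(\|w\|+\|\nabla w(T_1)\|\big)
\]
for every $w\in C^{1,2}([t_0,T_1]\times\R^2)$ for which the right side is finite.
\end{lemma}

\begin{proof}
We use a curved version of the distance function of \cite{EGZ19}. Let $\gamma=1+\alpha/2$, and let $K\ge\max(1,2K_1)$ now be a free parameter. Define
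\[
S=(y^2+|\xi|^{4\gamma})^{1/4},\qquad \tilde S=y/S,\qquad d=|\xi+K\tilde S|+3KS,\qquad m(d)=d-d^{1+\alpha/4},
\]
with $\tilde S=0$ at the origin. Since $|\tilde S|\le S$, we have $|\xi|+2KS\le d\le|\xi|+4KS$. In the next two paragraphs, $o(1)$ refers to $d\to0$ with $K$ fixed, uniformly in the other variables and in $t_0$.

Both $S$ and $\tilde S$ are $C^2$ off the origin and homogeneous of degree $\gamma$ under $(\xi,y)\mapsto(\tau\xi,\tau^{2\gamma}y)$. With $n=S^{1/\gamma}$ and $\phi\in\{S,\tilde S\}$ this gives
\[
|\phi_\xi|\le Cn^{\alpha/2},\qquad |\phi_{\xi\xi}|\le Cn^{\alpha/2-1},\qquad |\phi_y|\le Cn^{-1-\alpha/2}.
\]
For $n\le1$ we have $d\le5Kn$. Also $|\cV y|\le Cn^\alpha$, by \eqref{flow} and Lemma \ref{lem:holder}. Off the curve $\Sigma=\{\xi+K\tilde S=0\}$ we have $|d_\xi|=1+o(1)$. So, for small $d$,
\begin{equation}\label{off}
\cG_-m(d)\le C_K\,d^{\alpha/2-1}-c\,d^{\alpha/4-1}\qquad\text{off }\Sigma,
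\end{equation}
and the right side tends to $-\infty$ as $d\to0$.

On $\Sigma$, away from the origin, $\xi y<0$ and $|\xi|\le K\sqrt{|y|}$. Hence $|\xi|^{4\gamma}=o(y^2)$, which gives $S=(1+o(1))\sqrt{|y|}$ and $|\xi|=(1+o(1))K\sqrt{|y|}$. By Lemma \ref{lem:level}, $D$ has the sign of $\xi$ and $|D|\ge c_1|\xi|$. So the two means approach each other: for small $d$,
\[
j:=-\frac{{\rm sign}(y)\,\cV y}{2\sqrt{|y|}}\ge\frac{c_1K}4 .
\]
Both ${\rm sign}(y)S_y$ and $\tilde S_y$ equal $(1+o(1))/(2\sqrt{|y|})$, while $S_\xi$ and $\tilde S_\xi$ are $o(1)$. Thus $\cV S=-(1+o(1))j$ and $|\cV\tilde S|=(1+o(1))j$. For $K$ large and $d$ small, the right derivative of $d$ along the flow of $\cV$ therefore satisfies
\begin{equation}\label{on}
|\cV\xi+K\cV\tilde S|+3K\cV S\le2L-Kj\le-c_1K^2/8\qquad\text{on }\Sigma .
\end{equation}

By \eqref{off} and \eqref{on}, there is $\rho=\rho(K)\in(0,1)$ such that for $0<d\le\rho$ we have $m(d)\ge d/2$ and
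\[
\cG_-m(d)\le-c_1K^2/16\ \text{ off }\Sigma,\qquad \cG_+m(d)\le-c_1K^2/16\ \text{ on }\Sigma .
\]
In the second inequality $\cV$ is read as a right derivative. We may assume $w\not\equiv0$. Put
\[
M=\frac{4\|w\|}\rho+2\|\nabla w(T_1)\|+\frac{64\|\cL w\|}{c_1K^2},\qquad \Psi=w-w'-Mm(d).
\]
On $\{d\le\rho\}$ we have $|\xi|+|y|\le d$. Hence $\Psi\le0$ where $d=0$, where $d=\rho$, and where $t=T_1$. Suppose that $\sup_{\{d\le\rho\}}\Psi>0$. For small $\delta>0$, the function $\Psi-\delta\psi$ then has a positive maximum, at a point with $0<d<\rho$ and $t<T_1$. At this point $\delta\psi\to0$ as $\delta\to0$. Apply $\cG_-$ if the point is off $\Sigma$, and $\cG_+$ if it is on $\Sigma$. The latter is legitimate because $d$ is constant along $\partial_x+\partial_{x'}$. We obtain
\[
0\ge-2\|\cL w\|+Mc_1K^2/16-C\delta\psi ,
\]
which is false for small $\delta$.

So $|w-w'|\le Md$ for $d\le\rho$. The same holds for $d>\rho$ by the choice of $M$. Taking $y=0$ and $\xi\to0$ gives $\|w_x\|\le M$. Taking $\xi=0$ gives $[w]\le4KM$. The coefficient of $\|\cL w\|$ in $5KM$ is $320/(c_1K)$, which is less than $\eps$ for large $K$.
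\end{proof}

\subsection{Proof of existence in Theorem \ref{thm:main}}

Apply Lemma \ref{lem:lin} to $\theta-kx$ and to $V$. By \eqref{sup},
\begin{equation}\label{first}
\|\theta_x\|+\|V_x\|+[\theta]+[V]\le C .
\end{equation}
Let $M=1+\|\theta_z\|+\|V_z\|$, which is finite for a regular solution. Differentiating \eqref{ME0} and the first equation of \eqref{sys} gives
\begin{align*}
\cL V_z&=-(\beta_z+\theta_z)V_z-V_x\partial_zF_0-\partial_zf_0,\\
\cL\theta_z&=-(\beta_z+\theta_z+\bar A)\theta_z-\big(\partial_zF_0+H''(V_x)V_{xz}\big)\theta_x-h_z .
\end{align*}
The first identity gives $\|\cL V_z\|\le CM^2$. Lemma \ref{lem:lin} applied to $V_z$ then gives $\|V_{xz}\|\le CM^2$, and the second identity gives $\|\cL\theta_z\|\le CM^2$. Using the lemma again, for every $\eps>0$,
\[
[\theta_z]+[V_z]\le\eps CM^2+C_\eps M .
\]
For every $\tau>0$ the mean value theorem gives $|w_z|\le[w]\tau^{-1/2}+[w_z]\tau^{1/2}$. Hence $\|w_z\|^2\le4[w][w_z]$. Together with \eqref{first}, this yields
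\[
M^2\le C+\eps CM^2+C_\eps M .
\]
Choosing $\eps$ small gives $M\le C$.

The $C^1$ norm of $(\theta-kx,V)$ is thus bounded independently of $t_0$. By Lemma \ref{lem:loc}, the solution extends to $[0,T]$ in finitely many steps.

The diffusion generated by $\cL$ has additive noise, and its drift has bounded derivatives of every positive order. Its flow therefore has bounded derivatives of every positive order. The source and the terminal value in \eqref{r} have quadratic growth, and their derivatives have linear growth. The Feynman--Kac formula gives a classical solution $\mathbf r$ with the same growth properties. The claims about $V_1$ follow from \eqref{V1}. \qed

\section{Uniqueness of the Nash Certainty Equivalence Solution}\label{sec:nce}

Fix the regular solution just constructed. It defines the feedback laws
\begin{equation}\label{fb}
\hat u_0(t,x,z)=H'(V_x),\qquad \hat u(t,x_1,x,z)=-\partial_{x_1}V_1=-\Pi(x_1-z)-\Lambda z+\theta ,
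\end{equation}
and the closed-loop system
\begin{equation}\label{cl}
d\bar X_0=b(t,\bar X_0,\bar Z)dt+\sigma_0\,dW_0,\qquad d\bar Z=v(t,\bar X_0,\bar Z)dt ,
\end{equation}
whose coefficients are Lipschitz in the state.

\begin{theorem}\label{thm:nce}
Assume {\rm(A1)--(A4)}. For every initial condition and every filtered space as in Section \ref{sec:mod}, there is exactly one NCE solution, up to null sets. It is given by \eqref{fb} and \eqref{cl} with $\bar Z(0)=z_0$.
\end{theorem}

\begin{proof}
\emph{Existence.} Define $\bar Z$ from the path of $\bar X_0$ by the ODE in \eqref{cl}. By It\^o's formula and \eqref{ME0},
\[
\bar J_0(u)=V(0,x_0,z_0)+E^u\int_0^T[uV_x+\ell(u)-H(V_x)]dt ,
\]
so $\hat u_0$ solves (P1). By \eqref{ME1}, the cost in (P2) is a constant plus $\frac12E\int_0^T|u_i+\partial_{x_1}V_1|^2dt$, so $\hat u$ solves (P2). Under $\hat u$, the difference $e=\int\bar X_i\,dP'-\bar Z$ satisfies $\dot e=(A-\Pi)e$ and $e(0)=0$. This gives consistency.

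\emph{Uniqueness.} Let $(u_0,\bar Z)$ be any NCE solution. We work under $P^{u_0}$ and evaluate all functions along $(\bar X_0,\bar Z)$.

Problem (P2) is strictly convex and quadratic. Its first order condition, integrated over $\Omega'$, shows that the mean control equals $-\bar Y$, where
\[
\bar Y(t)=E\Big[e^{A(T-t)}Q_f(\bar Z-\Gamma_f)(T)+\int_t^Te^{A(\tau-t)}Q(\bar Z-\Gamma)(\tau)\,d\tau\,\Big|\,\cF_t\Big].
\]
Set $\Theta=\Lambda\bar Z-\bar Y$. By consistency and (A2),
\[
d\bar Z=(\beta+\Theta)dt,\qquad d\Theta=-(\bar A\Theta+h)dt+d\mathcal M,\qquad \Theta(T)=g,
\]
with a square integrable martingale $\mathcal M$.

Let $Y_0(t)$ be the conditional expectation, given $\cF_t$, of the major player's cost on $[t,T]$. Then $Y_0+\int_0^\cdot[f_0+\ell(u_0)]dt$ is a bounded martingale. Write its bracket with $W_0$ as $\sigma_0\int_0^\cdot p_0\,dt$, and consider the deviation $u=H'(p_0)$. Girsanov's theorem and localization give
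\begin{equation}\label{dev}
\bar J_0(u)-\bar J_0(u_0)=E^u\int_0^T\big[H(p_0)-u_0p_0-\ell(u_0)\big]dt .
\end{equation}
The integrand is nonpositive, so the localization can be removed by monotone convergence. Since $u_0$ is optimal, the integrand vanishes. Hence $u_0=H'(p_0)$ almost everywhere.

Put $e_0=Y_0-V$, $e=\Theta-\theta$ and $\zeta_0=p_0-V_x$. Then $|u_0-\hat u_0|\le C|\zeta_0|$ and $e_0(T)=e(T)=0$. By \eqref{sys}, the drifts of $e_0$ and $e$ are, respectively,
\[
-\big[H(p_0)-H(V_x)-u_0\zeta_0+V_ze\big]\qquad\text{and}\qquad-\big[(\bar A+\theta_z)e+(u_0-\hat u_0)\theta_x\big].
\]
Both are bounded by $C(|\zeta_0|+|e|)$. The martingale part of $e_0$ has bracket $\sigma_0\int\zeta_0\,dt$ with $W_0$. It\^o's formula for the squares therefore gives
\[
E[e_0^2+e^2](t)+\sigma_0^2E\int_t^T\zeta_0^2\,d\tau\le CE\int_t^T(|e_0|+|e|)(|\zeta_0|+|e|)\,d\tau .
\]
By the inequalities of Young and Gronwall, $e_0=e=\zeta_0=0$. Thus $u_0=\hat u_0$, and $\bar Z$ solves the ODE in \eqref{cl}.
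\end{proof}

The proof applies from any initial time and state. A second regular solution $(\tilde\theta,\tilde V)$ generates an NCE solution along which $\Theta=\tilde\theta$ and $Y_0=\tilde V$. At the initial time, $e=e_0=0$ then says that $(\tilde\theta,\tilde V)=(\theta,V)$. This completes the proof of Theorem \ref{thm:main}.

\section{The Finite Population Games}\label{sec:N}

In this section $\sigma>0$, and the initial states are deterministic and bounded uniformly in $N$. A strategy is a progressively measurable function of the paths of all $N+1$ states. For a fixed constant $\kappa$, we require
\begin{equation}\label{adm}
u_0\in U,\qquad |u_i|\le\kappa\rho_i,\qquad \rho_i=1+|X_i|+|X_0|+\frac1N\sum_{l=1}^N|X_l| .
\end{equation}
This restriction plays the role of the uniform bound on the Riccati matrices in the definition of asymptotic solvability \cite{MH20}. We take $\kappa$ large enough for $\hat u(t,X_i,X_0,X^{(N)})$ to satisfy \eqref{adm}. For each set of strategies, \eqref{X0}--\eqref{Xi} has a unique weak solution by Girsanov's theorem. Denote
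\[
\delta_0=u_0-\hat u_0(t,X_0,X^{(N)}),\qquad \delta_i=u_i-\hat u(t,X_i,X_0,X^{(N)}).
\]

\begin{theorem}\label{thm:N}
Assume {\rm(A1)--(A4)} and the conditions just stated. For every $N$, the game with strategies \eqref{adm} has a Nash equilibrium in Markov feedback form. There are $C,\gamma>0$, independent of $N$, such that every Nash equilibrium of this game satisfies
\[
E\int_0^T\Big(\delta_0^2+\frac1N\sum_{i=1}^N\delta_i^2\Big)dt+E\sup_{t\le T}\big(|X_0-\bar X_0|^2+|X^{(N)}-\bar Z|^2\big)\le CN^{-\gamma}.
\]
Here $(\bar X_0,\bar Z)$ solves \eqref{cl} from $(X_0(0),X^{(N)}(0))$ with the same $W_0$.
\end{theorem}

\begin{proof}
Let $W_j^*=\sup_{\tau\in[t,T]}|W_j(\tau)-W_j(t)|$. Under \eqref{adm}, Gronwall's inequality gives
\begin{equation}\label{mom}
\sup_{[t,T]}\rho_i\le C\Big(\rho_i(t)+W_0^*+W_i^*+\frac1N\sum_{l=1}^NW_l^*\Big).
\end{equation}
By Jensen's inequality, $E\exp(c\sup_{[0,T]}\rho_i^2)\le C$ uniformly in $i$ and $N$.

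\emph{Existence.} This step is standard; see \cite{HM15} for a probabilistic version. Let $B_j$ and $C_j$ be the drift and the running cost of player $j$. Consider the system on $[0,T]\times\R^{N+1}$
\[
\partial_tw^j+\nu\partial_0^2w^j+\frac{\sigma^2}2\sum_{i=1}^N\partial_i^2w^j+\sum_{l=0}^NB_l(\mathbf x,u_l)\partial_lw^j+C_j(\mathbf x,u_j)=0,\qquad0\le j\le N,
\]
where $u_0=H'(\partial_0w^0)$ and $u_i$ is the projection of $-\partial_iw^i$ on $[-\kappa\rho_i,\kappa\rho_i]$. First solve it on a ball, with the terminal costs as terminal and lateral data. There $B_l$ and $C_j$ are continuous in the gradients and bounded independently of them. The linear $W^{1,2}_p$ estimates with $p>N+3$ and Schauder's fixed point theorem give a solution. By the It\^o--Krylov formula and \eqref{mom}, $|w^j|\le C(1+|\mathbf x|^2)$ independently of the radius. Local $W^{1,2}_p$ estimates then give a solution on the whole space as the radius tends to infinity. The It\^o--Krylov formula and \eqref{mom} verify that the resulting feedback laws form a Nash equilibrium.

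\emph{Convergence.} We compare the equilibrium costs with the solution of the master equations, as in \cite{CDLL19,CCP20}. Fix any Nash equilibrium, and let $Y_j(t)$ be the conditional expected cost of player $j$ on $[t,T]$. Then $Y_0$ is bounded, and $|Y_i|\le C\rho_i^2$ by \eqref{mom}. Define $p_0$ as in Section \ref{sec:nce}. For $i\ge1$, let $\sigma\int p_i\,dt$ be the bracket of $Y_i$ with $W_i$. The argument for \eqref{dev} applies to each player, with \eqref{mom} providing the domination. It shows that $u_0=H'(p_0)$, and that $u_i$ is the projection of $-p_i$ on $[-\kappa\rho_i,\kappa\rho_i]$.

Evaluate $V$ at $(t,X_0,X^{(N)})$ and $V_1$ at $(t,X_i,X_0,X^{(N)})$. Set
\[
e_0=Y_0-V,\qquad e_i=Y_i-V_1,\qquad \zeta_0=p_0-V_x,\qquad \zeta_i=p_i-\partial_{x_1}V_1-N^{-1}\partial_zV_1 .
\]
The brackets of $e_0$ with $W_0$ and of $e_i$ with $W_i$ have densities $\sigma_0\zeta_0$ and $\sigma\zeta_i$. Since the projection is a contraction that fixes $\hat u$,
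\begin{equation}\label{dz}
|\delta_0|\le C|\zeta_0|,\qquad |\delta_i|\le|\zeta_i|+C\rho_i/N .
\end{equation}
With $\bar\delta=\frac1N\sum_{i\ge1}\delta_i$, the states satisfy
\begin{equation}\label{pert}
dX_0=(b+\delta_0)dt+\sigma_0dW_0,\qquad dX^{(N)}=(v+\bar\delta)dt+\frac\sigma N\sum_{i=1}^NdW_i .
\end{equation}
As in Section \ref{sec:nce}, the drift of $e_0$ is bounded by $C(|\zeta_0|+|\bar\delta|+N^{-1})$. By \eqref{ME1}, the drift of $e_i$ is
\[
-\Big[\tfrac12\delta_i^2+\delta_0\,\partial_xV_1+\bar\delta\,\partial_zV_1+\frac{\sigma^2}N\big(\partial_{x_1}\partial_zV_1+\tfrac12\partial_z^2V_1\big)\Big].
\]
Since $|\delta_i|\le2\kappa\rho_i$, this is bounded by $C\rho_i(|\delta_i|+|\delta_0|+|\bar\delta|+N^{-1})$.

Let $\cE=E[e_0^2+\frac1N\sum_ie_i^2]$ and $\Delta=E[\delta_0^2+\frac1N\sum_i\delta_i^2]$, with sums over $i\ge1$. It\^o's formula, \eqref{dz} and Young's inequality give
\[
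\cE(t)+c\int_t^T\Delta\,d\tau\le\frac C{N^2}+C\int_t^TE\Big[e_0^2+\frac1N\sum_i\rho_i^2e_i^2\Big]d\tau .
\]
We have $|e_i|\le C\rho_i^2$, and $\rho_i$ has Gaussian tails. Splitting on $\{\rho_i^2\le R\}$ bounds the last integrand by $R\cE+Ce^{-cR}$ for every $R\ge1$. Optimizing $R$ at each time gives
\[
\cE(t)+c\int_t^T\Delta\,d\tau\le\frac C{N^2}+C\int_t^T\cE\big(1+\log^+(1/\cE)\big)d\tau .
\]
Osgood's lemma yields $\sup\cE+\int_0^T\Delta\,d\tau\le CN^{-\gamma}$ for some $\gamma\in(0,1]$. The estimate for the states follows from \eqref{cl}, \eqref{pert} and Gronwall's inequality.
\end{proof}

\section{A Major Player with Unconstrained Control}\label{sec:blow}

The set $U$ in (A4) may be arbitrarily large. We now show that it cannot be replaced by $\R$.

Let $T>0$ and $\sigma_0>0$ be arbitrary. Take $U=\R$ and $\ell(u)=u^2/2$, so that $H(p)=-p^2/2$. Let $\chi$ be smooth and nondecreasing, with $\chi(z)=0$ for $z\le0$ and $\chi(z)=1$ for $z\ge T/10$. Let $q:\R\to[0,\frac12]$ be smooth, with $q(x)=\frac12$ for $x\le-1$ and $q(x)=0$ for $x\ge1$. For $\eps\in(0,1]$ consider the data
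\begin{equation}\label{data}
\begin{gathered}
A=F=F_0=f_0=Q=\Gamma=0,\qquad Q_f=1,\\
\Gamma_f=\eps x+z+\chi(z),\qquad g_0=2\nu\log\big(1-q(x)\chi(z)\big).
\end{gathered}
\end{equation}
They satisfy (A1)--(A3), with $\Lambda=0$, $\beta=h=0$ and $g=\eps x+\chi(z)$.

\begin{theorem}\label{thm:blow}
Let $U=\R$ and $\ell(u)=u^2/2$. For all sufficiently small $\eps$, the system \eqref{sys} with the data \eqref{data} has no regular solution on $[0,T]$.
\end{theorem}

The function $\theta$ has a front in $z$. The major player makes this front move faster for $x<0$ than for $x>0$, and this is incompatible with $\theta_x\ge0$.

\begin{proof}
Suppose regular solutions exist along a sequence $\eps\to0$. All constants below are independent of $\eps$. By \eqref{pos}, whose derivation did not use (A4), $\theta_x\ge0$.

Let $\cL_0=\partial_t+\nu\partial_x^2+\theta\partial_z$ and $\varphi=e^{-V/(2\nu)}$. Since $b=-V_x=2\nu\varphi_x/\varphi$, the system \eqref{sys} becomes $\cL_0\varphi=\cL_0(\theta\varphi)=0$. Let $(X,Z)$ be the diffusion generated by $\cL_0$, started from $(x,z)$ at time $t$. Its first component is a Brownian motion of intensity $\sigma_0$. With $q$ and $\chi$ evaluated at $X(T)$ and $Z(T)$,
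\begin{equation}\label{rep}
\theta(t,x,z)=\frac{E[(\eps X(T)+\chi)\varphi_T]}{E\varphi_T},\qquad \varphi_T=\frac1{1-q\chi}\in[1,2].
\end{equation}
In particular $|\theta|\le C(1+\eps|x|)$. Define
\[
p(t,x,z)=Ep_T,\qquad p_T=\frac{(1-q)\chi}{1-q\chi}\in[0,1].
\]
Then $p$ is a classical solution of $\cL_0p=0$ with bounded spatial derivatives. The process $X$ does not depend on $z$, and $Z$ solves a scalar ODE, so $p_z\ge0$. The bound on $\theta$ shows that $p$ increases from $0$ to $1$ as $z$ runs over $\R$, and that
\begin{equation}\label{tail}
|p(t,x,z)-1_{\{z>0\}}|\le Ce^{-cz^2}\qquad\text{if }\eps|x|\le1 .
\end{equation}

Put $G(x,p)=p$ for $x\ge0$, and $G(x,p)=2p/(1+p)$ for $x<0$. Where $q=0$ we have $(\chi\varphi_T,\varphi_T)=(p_T,1)$. Where $q=\frac12$ we have $(\chi\varphi_T,\varphi_T)=(2p_T,1+p_T)$. Hence \eqref{rep} and the Gaussian tails of $X(T)-x$ give
\begin{equation}\label{G}
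|\theta-G(x,p)|\le e(x):=C\big(\eps(1+|x|)+e^{-cx^2}\big).
\end{equation}

Let $I(t,x)=\int_\R(p-1_{\{z>0\}})\,dz$. Integrate $\cL_0p=0$ over $z\in[-n,n]$, apply It\^o's formula in $x$, and let $n\to\infty$. With $X(0)=x$ this gives
\[
I(0,x)=EI(T,X(T))+E\int_0^T\!\!\int_\R(\theta p_z)(t,X(t),z)\,dz\,dt .
\]
Here $-T/10\le I(T,\cdot)\le0$. Since $p_z\,dz$ is a probability measure, \eqref{G} shows that the inner integral differs from $\int_0^1G(X(t),p)\,dp$ by at most $e(X(t))$. The latter integral equals $\frac12$ if $X(t)\ge0$, and $2-2\log2$ otherwise. Taking $x=\pm R$ with $R=\eps^{-1/2}$, we obtain
\begin{equation}\label{gap}
\liminf_{\eps\to0}\,[I(0,-R)-I(0,R)]\ge\Big(\frac32-2\log2-\frac1{10}\Big)T>0 .
\end{equation}

On the other hand, $G(-R,p)\ge p$ and $\theta_x\ge0$. So \eqref{G} gives, for every $z$,
\[
p(0,-R,z)\le\theta(0,-R,z)+e(R)\le\theta(0,R,z)+e(R)\le p(0,R,z)+2e(R).
\]
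Since $e(R)\to0$, this and \eqref{tail} imply $\limsup_{\eps\to0}[I(0,-R)-I(0,R)]\le0$, which contradicts \eqref{gap}.
\end{proof}

\begin{remark}
By Lemma \ref{lem:loc}, the example has a regular solution near $T$. The estimates of Section \ref{sec:me} use (A4) only through bounds on $b$, $\cL V$ and $H''(V_x)$. So the major player's feedback $-V_x$ must become unbounded along a maximal regular solution. With $u^2/2$ replaced by the cost in Remark \ref{rem:ass}, the same data give a regular solution on $[0,T]$ for every $\bar u$.
\end{remark}

\section{Conclusion}\label{sec:con}

For scalar LQ minor players with nonlinear targets, under (A1)--(A4), a major player with bounded control and any positive noise intensity makes the mean field game well posed on the whole horizon. The master equations, the NCE approach and the finite games of Section \ref{sec:N} then give the same unique solution. Regularity can fail if the major player's control is unconstrained. Our estimates use that the mean field is one-dimensional and that its velocity increases with the major player's state. They do not cover several types of minor players, vector states, or a direct influence of the major player on the minor players' dynamics.

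\section*{Appendix A: Proof of Lemma \ref{lem:loc}}

The pair $\bw=(w_1,w_2)=(\theta-kx,V)$ has to solve a system of the form
\[
\bw_t+\nu\bw_{xx}+(\beta+kx+w_1)\bw_z+\mathcal N(t,x,z,\bw,\bw_x)=0 .
\]
The function $\mathcal N$ and all its derivatives in $(x,z,\bw,\bw_x)$ are bounded when $(\bw,\bw_x)$ is bounded. It does not depend on $\bw_z$.

For $\eps\in(0,1]$, add the term $\eps\bw_{zz}$ and replace $\beta+kx$ by $\beta^\eps=\eps^{-1}\tanh(\eps(\beta+kx))$. The spatial derivatives of $\beta^\eps$ of every positive order are bounded uniformly in $\eps$. The new system is semilinear and uniformly parabolic. The usual fixed point argument with the heat kernel gives a solution with bounded spatial derivatives of all orders, which persists as long as its $C^1$ norm stays bounded. We derive estimates that are uniform in $\eps$. Put
\begin{gather*}
\mathcal P=\partial_t+\nu\partial_x^2+\eps\partial_z^2+(\beta^\eps+w_1)\partial_z,\\
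E_n=|\nabla^n\bw|^2,\qquad G_n=\nu|\nabla^n\bw_x|^2+\eps|\nabla^n\bw_z|^2 ,
\end{gather*}
so that $\mathcal PE_n=2G_n+2\nabla^n\bw\cdot\mathcal P\nabla^n\bw$.

Choose $M$ with $E_0+E_1\le M^2-1$ at time $t_1$. As long as $E_0+E_1\le M^2$, differentiation of the system and Young's inequality give, with $C$ depending on $M$,
\[
\mathcal PE_0\ge-C,\qquad \mathcal PE_1\ge G_1-C,\qquad \mathcal PE_2\ge G_2-C(1+E_2)-C\sqrt{E_2}\,G_1 .
\]
By the first two inequalities and the maximum principle, $E_0+E_1\le M^2$ on an interval whose length depends only on $M$ and the model.

On that interval consider $\Xi=(32M^2+E_1)(C'+E_2)$. The cross term in $\mathcal P\Xi$ is at least
\[
-8\sqrt{E_1E_2G_1G_2}\ge-\tfrac12E_2G_1-32M^2G_2 .
\]
Hence, for $C'$ large,
\[
\mathcal P\Xi\ge\big(C'+\tfrac12E_2-C\sqrt{E_2}\big)G_1-C\,\Xi\ge-C\,\Xi ,
\]
and the maximum principle bounds $E_2$.

Now let $n\ge3$, and suppose that $E_0,\dots,E_{n-1}$ are bounded. After $n$ differentiations of the system, each term of $\mathcal P\nabla^n\bw$ contains at most one derivative of $\bw$ of order $n$ or higher. The only derivatives of order $n+1$ that occur are those in $\nabla^n\bw_x$. So $\mathcal PE_n\ge-C_n(1+E_n)$, and $E_n$ is bounded on the same interval.

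The equation bounds the time derivatives locally, uniformly in $\eps$. The Arzel\`a--Ascoli theorem then gives a regular solution as $\eps\to0$. \qed

\end{document}
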